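# Boosting $k$-NN in infinite dimension: Bayes consistency with a fixed number of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract** The UNN algorithm of Piro, Nock, Nielsen and Barlaud learns one voting coefficient per training example and minimizes a surrogate risk without regularization. With as many parameters as examples and a small fixed $k$, one expects it to overfit.

We determine exactly when it does. In any separable metric space, fully trained UNN with fixed $k$ is Bayes consistent for every posterior if and only if the proportion of examples having a reciprocal nearest neighbor tends to zero. This condition does not depend on $k$. When it holds, all other examples can be discarded. When it fails, no stopping rule restores consistency.

The condition fails for every atomless distribution on $\mathbb R^d$. We prove that it holds widely in infinite dimension: any distribution on a Hilbert space with polynomially decaying principal variances satisfies it after an arbitrarily weak independent noise with the same decay is added. For Gaussian data we give a necessary and sufficient condition on the covariance spectrum. On all such data, boosting reaches the Bayes error with a single neighbor and no tuning parameter, while storing a vanishing fraction of the sample.

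# 1 Introduction

## 1.1 Categorization with few neighbors in high dimension

Piro et al (2010) replace the uniform vote of the $k$ nearest neighbors by a *leveraged* vote, whose coefficients are learned by a boosting algorithm called UNN. Their theorems concern the training set. Their experiments, which use about ten neighbors on 512-dimensional image descriptors, suggest more: the learned rule generalizes well, and most prototypes can be removed.

This raises the question of whether the unregularized optimum can approach the Bayes error while $k$ stays bounded. The uniform rule cannot. If the posterior is constantly $3/4$, all $k$ neighbors carry the wrong label with probability $4^{-k}$, whatever the sample size.

The leveraged rule differs in one respect. The coefficient of a prototype is fitted to its *reciprocal* neighbors, that is, to the examples that have it as a neighbor. Their number can be large even for $k=1$.

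## 1.2 $k$-NN classification

Four lines of earlier work bear on the question:

- consistency with a growing number of neighbors;
- consistency through explicit compression;
- analyses of boosted nearest neighbors;
- the study of *hubs*, which are points with many reciprocal neighbors.

Cover and Hart (1967) studied the limiting error for fixed $k$, and Stone (1977) proved consistency in $\mathbb R^d$ when $k\to\infty$ and $k/m\to0$, where $m$ is the sample size. In infinite dimension even this can fail (Cérou and Guyader, 2006). Pestov (2025) characterizes the spaces where it does not.

One neighbor suffices if the sample is first replaced by a small relabeled prototype set. Such rules are consistent in every separable metric space (Hanneke et al, 2021; Györfi and Weiss, 2021). They impose the compression, through a scale or a number of prototypes that has to be scheduled or selected.

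D'Ambrosio et al (2012) and Nock et al (2015) derive posterior estimators and boosting rates for leveraged rules. We know of no earlier consistency theorem for these rules with bounded $k$.

Newman et al (1983) showed that a typical point may be nobody's nearest neighbor if the dimension tends to infinity before the sample size. Radovanović et al (2010) documented hubs in real data. Hörmann and Strenger (2024) constructed functional data with large hubs. Tomašev et al (2014) proposed letting each neighbor vote with the labels of its reciprocal neighbors, which is close to UNN when $k=1$. Györfi et al (2026) obtain consistency of ordinary $k$-NN regression from integrability conditions that limit hubs.

We show that UNN needs the opposite extreme, in which a vanishing fraction of the sample supplies all the neighbors. This property is necessary and sufficient for consistency with fixed $k$. Most of the work lies in proving that a fixed infinite-dimensional distribution has it, without assuming Gaussianity or any structure in the signal beyond the decay of its variances.

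## 1.3 Overview of the paper

Sections 2.1–2.4 define the rule and what it means to train it fully. Section 2.5 states the four theorems. Section 3 gives examples and Section 4 discusses limitations. Complete proofs are in the Appendix (Sec. 5).

# 2 Method

## 2.1 Problem statement and notation

Let $(\mathcal O,\rho)$ be a separable metric space. The examples $(o_i,y_i)\in\mathcal O\times\{-1,1\}$, $i=1,\dots,m$, are i.i.d. Observations have law $\mu$, and the posterior $\eta(x)=\mathbb P(y=1\mid o=x)$ is an arbitrary measurable function. A real function $h$ predicts $1$ where $h>0$ and $-1$ elsewhere. A rule is *Bayes consistent* if its expected error tends to the Bayes error.

To break ties, each observation carries an independent uniform mark. We regard the mark as part of the observation and keep the letter $\mu$. Write $w\prec_x z$ if $w$ is closer to $x$ than $z$ is, or equally close with a smaller mark, and put
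$$q(x,z)=\mu\{w:w\prec_x z\}.$$
For every $x$, the variable $q(x,Z)$ is uniform on $[0,1]$ when $Z\sim\mu$.

We write $j\sim_k i$ if $o_j$ is one of the $k$ nearest neighbors of $o_i$ among the *other* $m-1$ observations. Then $i$ is a *reciprocal neighbor* of $j$.

## 2.2 Surrogate risks

Let $\psi$ be the exponential loss $e^{-u}$, with link $\pi(u)=1/(1+e^{-2u})$, or the logistic loss $\log(1+e^{-u})$, with link $\pi(u)=1/(1+e^{-u})$. Put $R(h)=\mathbb E\,\psi(yh(o))$ and $R^*=\inf_hR(h)$. In both cases
$$R(h)-R^*\ge2\int(\pi(h)-\eta)^2\,d\mu .\tag{1}$$
For the logistic loss this is Pinsker's inequality. For the exponential loss, the conditional excess risk at $p=\pi(h)$ equals
$$\frac{(\eta-p)^2}{\sqrt{p(1-p)}\,\big(\sqrt{\eta(1-p)}+\sqrt{p(1-\eta)}\big)^2},$$
and the denominator is at most $1/2$.

## 2.3 Leveraged $k$-NN rule and filtering

For $\alpha\in\mathbb R^m$, the leveraged rule and its training risk are
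$$h(x)=\sum_{j\in \mathrm{NN}_k(x)}\alpha_jy_j,\qquad \hat R(\alpha)=\frac1m\sum_{i=1}^m\psi\Big(y_i\sum_{j\sim_ki}\alpha_jy_j\Big).$$
Let $H$ be the set of indices with at least one reciprocal neighbor, and let
$$\theta_m=\mathbb E|H|/m .$$
The *filtered* rule $h^H$ uses the same coefficients but searches for the $k$ nearest neighbors within $H$ only. This filter uses neither the labels nor a threshold.

## 2.4 UNN run to convergence

For the exponential loss, UNN starts from $\alpha=0$ and maintains the weights $w_i=\exp(-y_i\sum_{j\sim_ki}\alpha_jy_j)$. Let $w_j^+$ and $w_j^-$ be the total weights of the reciprocal neighbors of $j$ with labels $y_j$ and $-y_j$. Each round chooses an index $j$ and adds to $\alpha_j$ the smoothed step
$$\delta_j=\frac12\log\frac{w_j^++1/m}{w_j^-+1/m}.\tag{2}$$
Our analysis uses only two properties of the output. Fix any sequence $\epsilon_m\in(0,1]$ tending to zero.

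**(F)** *Full training:* $\hat R(\alpha)\le\inf\hat R+\epsilon_m$.

**(U)** *Unanimity:* if all reciprocal neighbors of $j$ have label $y$, then $y\alpha_jy_j\ge0$. In particular, $\alpha_j=0$ for $j\notin H$.

**Lemma 1** *Every iterate of UNN satisfies (U), for any choice of indices. If each round maximizes $|\delta_j|$, all iterates from some round on satisfy (F).* (proof in Appendix)

The second assertion is a form of the convergence theorem of Piro et al (2010). We include a proof for the smoothed step.

## 2.5 Properties of UNN

The first theorem bounds the estimation error by the retained proportion $\theta_m$. Define the approximation error
$$A_m=\inf_{g\text{ bounded}}\ \mathbb E\,\psi\Big(\frac{y_1}{k}\sum_{j\sim_k1}g(o_j)\Big)-R^* .$$

**Theorem 1** *There is an absolute constant $C$ such that, for all $\mu$, $\eta$, $1\le k<m$ and every rule satisfying (F),*
$$\mathbb E\int(\pi(h^H)-\eta)^2d\mu\le\epsilon_m+A_m+C\Big(\theta_m\log\frac e{\theta_m}\Big)^{1/4}.$$
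*On a new observation, $h$ and $h^H$ differ with probability at most $\theta_{m+1}$ (taken with the same $k$). If $k/m\to0$, then $A_m\to0$.* (proof in Appendix)

To describe when $\theta_m\to0$, define for $1\le K\le m$
$$D_{m,K}(z)=m\,\mu\{x:q(x,z)\le K/m\},\qquad \kappa_m(K)=\int\min(1,D_{m,K})\,d\mu .$$
The function $D_{m,K}/K$ is the fixed-mass density of Györfi et al (2026), and it has mean one. We call $\mu$ **hub-dominated** if $\kappa_m(K)\to0$ for every fixed $K$. This means that $D_{m,K}\to0$ in probability although its mean stays equal to $K$.

**Theorem 2** *Fix $k\ge1$ and a law $\mu$ on a separable metric space. The following are equivalent.*

*(a) $\mu$ is hub-dominated.*

*(b) $\theta_m\to0$.*

*(c) For every $\eta$ and every rule satisfying (F), both $h$ and $h^H$ are Bayes consistent, and $\pi(h)$ and $\pi(h^H)$ converge to $\eta$ in mean square.*

*(d) For $\eta\equiv3/4$, some rule $h$ satisfying (U) is Bayes consistent.* (proof in Appendix)

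Condition (a) does not involve $k$. So either full training is consistent for every fixed $k$, or UNN is inconsistent at $\eta\equiv3/4$ for every fixed $k$, every choice of indices and every stopping rule.

The next theorem shows that the first alternative holds for a large class of infinite-dimensional data.

**Theorem 3** *Let $(e_i)_{i\ge1}$ be an orthonormal basis of a Hilbert space, let $\beta>1$, and let $\lambda_i\asymp i^{-\beta}$. Let $S$ be any random element with $\mathbb E\langle S,e_i\rangle^2=O(i^{-\beta})$. Let $\xi_i$ be i.i.d. copies of a variable $\xi$, independent of $S$, with finite variance and at least three points in its support. Let $\nu$ be the law of*
$$S+\sum_i\sqrt{\lambda_i}\,\xi_ie_i .$$
*Then every probability measure $\mu\ll\nu$ is hub-dominated.* (proof in Appendix)

The coordinates of $S$ may depend on one another in any way, and the noise may be multiplied by any positive constant. For Gaussian data we can locate the boundary exactly.

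**Theorem 4** *Let $\mu$ be Gaussian on a separable Hilbert space, with infinitely many positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.*

*(i) $\mu$ is hub-dominated if and only if*
$$V(t)=\sum_i\frac{t^2\lambda_i^2}{(t+\lambda_i)^4}\longrightarrow\infty\qquad\text{as }t\to0 .$$

*(ii) If $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, there is $c>0$ such that $\theta_m\le k^2m^{-c}$ for all large $m$ and all $k<m$.* (proof in Appendix)

Posterior consistency also settles the multi-class problem: train each class against the rest with labels $\pm1$, and predict the class with the largest score. The set $H$ is the same for all classes.

# 3 Examples

## 3.1 Data on which UNN is consistent

*Perturbed descriptors.* Take any law on an infinite-dimensional separable Hilbert space whose principal variances are $O(i^{-\beta})$, with $\beta>1$. Add Gaussian noise with variances $\tau^2i^{-\beta}$ along its principal axes. After centering, Theorem 3 applies for every $\tau>0$.

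*Random curves.* Wiener measure on $L^2[0,1]$ has $\lambda_i\asymp i^{-2}$, so every law absolutely continuous with respect to it is hub-dominated. By Girsanov's theorem, this includes any mixture of classes $dX_t=b_y(t,X_t)\,dt+dW_t$, $X_0=0$, with bounded drifts.

*Gaussian spectra.* If $\lambda_{i+1}/\lambda_i\to1$, the number of eigenvalues in $[t,2t]$ tends to infinity, and so does $V(t)$. If $\sup_i\lambda_{i+1}/\lambda_i<1$, then $V$ is bounded. Hence, for $\lambda_i=\exp(-i^a)$, UNN with fixed $k$ is consistent for every posterior exactly when $a<1$.

## 3.2 Data on which it is not

For an atomless law on $\mathbb R^d$, Stone's cone argument bounds the number of reciprocal neighbors of each point by $c_dk$. There are $mk$ neighbor relations, so $\theta_m\ge1/c_d$.

The three-point assumption in Theorem 3 cannot be dropped. Take $S=0$ and fair signs $\xi_i$. Then $\rho(x,Z)$ has the same atomless law for every $x$ in the support. Therefore $q$ is symmetric and $D_{m,K}\equiv K$.

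## 3.3 Filtering with one neighbor

For $k=1$ the sets of reciprocal neighbors are disjoint. One pass of (2) over the indices gives the following classifier:

1. Link every example to its nearest neighbor.
2. Delete the examples that receive no link.
3. Relabel each remaining example by the majority among the examples linked to it.
4. Classify by 1-NN.

This pass satisfies (F). Indeed, if $j$ receives $n_j=n_j^++n_j^-\ge1$ links, split by label, its contribution to $m\hat R$ is at most
$$2\sqrt{(n_j^++1/m)(n_j^-+1/m)}\le2\sqrt{n_j^+n_j^-}+2\sqrt{2n_j/m}.$$
The first term is the infimum of that contribution, so $\hat R\le\inf\hat R+2\sqrt{2/m}$. The classifier is therefore Bayes consistent for every hub-dominated law. When the observations have Wiener law, it stores at most $m^{1-c}$ prototypes on average.

# 4 Conclusion

With fixed $k$, the consistency of UNN and its ability to discard almost all of the sample are equivalent. Both hold exactly for hub-dominated laws. These include noisy versions of all laws with polynomially decaying spectra, and no atomless law on $\mathbb R^d$.

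The results concern expected risk. They give no uniform rate, since $A_m$ depends on the posterior and may decay slowly. They also do not cover the stronger filter of Piro et al (2010), which removes prototypes with small nonzero coefficients.

# 5 Appendix

## Proof of Lemma 1

The step $\delta_j$ has the sign of $w_j^+-w_j^-$. This gives (U).

For (F) we use the duality argument of Collins et al (2002). A step lowers $\sum_iw_i$ by
$$\Big(\sqrt{w_j^++1/m}-\sqrt{w_j^-+1/m}\Big)^2+\frac{e^{\delta_j}+e^{-\delta_j}-2}{m}\ \ge\ \frac{\delta_j^2}m .$$
Thus the weights stay bounded and $\max_j|\delta_j|\to0$, so $w_j^+-w_j^-\to0$ for every $j$. Let $\mathrm R_{ij}=y_iy_j\mathbf 1[j\sim_ki]$. Any limit point $w^*$ of the weights then satisfies $\mathrm R^\top w^*=0$.

Every iterate has $\log w=-\mathrm R\alpha$, so $\sum_iw_i^*\log w_i=0$. In the limit, $\sum_iw_i^*\log w_i^*=0$. The inequality $e^{-v}\ge w(1-\log w-v)$ now gives $m\hat R(\alpha')\ge\sum_iw_i^*$ for every $\alpha'$. So the training risk decreases to its infimum. ∎

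## Proof of Theorem 1

This is a sample compression argument, in the manner of Littlestone and Warmuth (1986). Put $\varphi(\theta)=\sqrt{\theta\log(e/\theta)}$, which is concave and increasing on $(0,1]$. A bar denotes clipping to $[-B,B]$, where $B\ge0$. Clipped losses lie in $[0,e^B]$, and $\psi(y\bar u)\le\psi(yu)+e^{-B}$.

We use the VC inequality (Devroye et al, 1996, Theorem 12.5). For $n$ i.i.d. points and a class of sets with shatter coefficient $\mathsf S(n)$, the largest deviation between empirical and true probabilities exceeds $\varepsilon$ with probability at most $8\mathsf S(n)e^{-n\varepsilon^2/32}$.

Fix an index set $H_0$ of size $s$, with $k\le s\le m/2$, and condition on its examples. Let $v(x)\in\{0,1\}^{H_0}$ indicate the $k$ nearest neighbors of $x$ in $H_0$. A leveraged rule on $H_0$ is a linear function of $v(x)$. The superlevel sets of its clipped loss are half-spaces in the variable $yv(x)$. They have VC dimension at most $s+1$, hence shatter coefficient at most $(em/s)^{2s}$.

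Apply the VC inequality to the other $m-s$ examples with $\varepsilon=20\varphi(s/m)$. Take a union bound over the at most $(em/s)^s$ sets $H_0$ and over $s$, and integrate over the levels of the loss. With probability at least $1-1/m$, every clipped leveraged rule on every such $H_0$ has risk within $20e^B\varphi(s/m)$ of its average loss outside $H_0$.

For $i\notin H$, the $k$ nearest neighbors of $o_i$ in $H$ are exactly the $j\sim_ki$. Also $\hat R(\alpha)\le2$ by (F). With $\theta=|H|/m$, we obtain on the above event
$$R(\overline{h^H})\le\hat R(\alpha)+4\theta+e^{-B}+20e^B\varphi(\theta).$$
We derived this for $\theta\le1/2$, and it is trivial otherwise. Off the event, the left side is at most $e^B$.

The choice $\alpha_j=y_jg(o_j)/k$ shows that $\mathbb E\hat R(\alpha)\le R^*+A_m+\epsilon_m$. Moreover $1/m\le\theta_m\le\varphi(\theta_m)\le1$. By Jensen's inequality,
$$\mathbb E R(\overline{h^H})-R^*\le\epsilon_m+A_m+e^{-B}+25e^B\varphi(\theta_m).$$
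Take $e^{-B}=\varphi(\theta_m)^{1/2}$. The stated bound follows from (1) and $|\pi(u)-\pi(\bar u)|\le e^{-B}$.

Next, add the query as observation $m+1$. If $h$ and $h^H$ differ there, the query has a neighbor $j\notin H$. It is then the only reciprocal neighbor of $j$ in the enlarged sample. By exchangeability, this has probability at most $\theta_{m+1}$.

Finally, $A_m\ge0$ because $y_1$ is conditionally independent of the other observations given $o_1$. Bounded continuous functions $g$ have $R(g)$ arbitrarily close to $R^*$. In a separable space, the distance to the $k$-th neighbor tends to zero in probability when $k/m\to0$. Bounded convergence gives $A_m\to0$. ∎

## Proof of Theorem 2

**(a) ⇒ (b).** We claim that
$$\theta_m\le\kappa_m(K)+k^2/K.\tag{3}$$
Given $o_1$, the probability that $q(o_i,o_1)\le K/m$ for some $i\ne1$ is at most $\min(1,D_{m,K}(o_1))$. Otherwise, $1\in H$ requires a relation $1\sim_ki$ with $q(o_i,o_1)>K/m$.

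By exchangeability, the expected number of such relations equals the expected number of $j\sim_k1$ with $q(o_1,o_j)>K/m$. The $k$-th smallest of $m-1$ uniform variables has mean $k/m$, so Markov's inequality bounds this number by $k^2/K$. This proves (3). Let $m\to\infty$ and then $K\to\infty$.

**(b) ⇒ (c).** Apply Theorem 1. The excess classification error of $h$ is at most $2\int|\pi(h)-\eta|\,d\mu$.

**(c) ⇒ (d).** Take a rule satisfying (F) and set to zero each coefficient that violates (U). This cannot increase $\hat R$, so the new rule satisfies both properties.

**(d) ⇒ (a).** Suppose that $\kappa_m(K)\ge c>0$ for infinitely many $m$, and take such an $m>2\max(k,K)$. Define
$$\Gamma(z)=m\int\mathbb P\big(\mathrm{Bin}(m-k-1,q(x,z))<k\big)\,\mu(dx).$$
Uniformity of $q$ gives $\int\Gamma\,d\mu=mk/(m-k)\le2k$. Hence $G=\{\Gamma\le4k/c\}$ has $\mu(G^c)\le c/2$. Let $B_x=\{z:q(x,z)\le K/m\}$, a set of mass $K/m$. By Fubini's theorem,
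$$m\int\mu(B_x\cap G)\,\mu(dx)=\int_GD_{m,K}\,d\mu\ge c/2.\tag{4}$$

Condition on a query $x$ and on points $o_1,\dots,o_k\in B_x\cap G$. The other observations all avoid $B_x$ with probability at least $e^{-2K}$. Each $j\le k$ has, in conditional expectation, at most $k+\Gamma(o_j)$ reciprocal neighbors. Put $M=2e^{2K}k(k+4k/c)$. By Markov's inequality, the following two events hold together with conditional probability at least $e^{-2K}/2$:

- $B_x$ contains only $o_1,\dots,o_k$;
- these points have at most $M$ reciprocal neighbors in total.

The corresponding events for different $k$-subsets of indices are disjoint. By (4) and Jensen's inequality, one of them occurs with probability at least
$$\binom mk\Big(\frac c{2m}\Big)^k\frac{e^{-2K}}2\ge\Big(\frac c{2k}\Big)^k\frac{e^{-2K}}2 .$$

For $\eta\equiv3/4$ the labels are independent of the observations. So, with further probability at least $4^{-M}$, all these reciprocal neighbors have label $-1$. Then (U) forces $h(x)\le0$, while the Bayes prediction is $1$. The excess error is thus bounded away from zero along a subsequence. ∎

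## Proof of Theorem 3

We use a switching argument. If the theorem fails, a typical point $Z$ can be very close in rank to a typical point $X$. We resample one noise coordinate of $Z$ in a range where $X$ and $Z$ mostly agree. We make up for the added distance by contracting a few noise coordinates further out. This produces more pairs with $q\le K/m$ than a set of measure $K/m$ can contain.

**Step 0: setup.** Represent a point $x$ by its standardized signal coordinates $s_i^x=\langle S,e_i\rangle/\sqrt{\lambda_i}$, its noise coordinates $g_i^x=\xi_i$, and its mark. With $x_i=s_i^x+g_i^x$,
$$\rho(x,z)^2=\sum_i\lambda_i(x_i-z_i)^2 .$$
Regard $\nu$ as the law of this representation, and $\mu$ as $f\nu$, where $f=d\mu/d\nu$ is a function of the observation. This does not change $\kappa_m$. Under $\nu$, the second moments of $s_i^x$ and $x_i$ are bounded uniformly in $i$.

Suppose that $\kappa_m(K)\ge c>0$ along a subsequence. All limits below are taken along it. The measure
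$$\frac{m\,\mathbf 1[q(x,z)\le K/m]}{\max(1,D_{m,K}(z))}\,\mu(dx)\,\mu(dz)$$
has mass $\kappa_m(K)$, and its marginals are at most $K\mu$ and $\mu$. Delete the pairs for which $f(x)$ or $f(z)$ lies outside $[1/\Lambda_0,\Lambda_0]$. For a large constant $\Lambda_0$, this removes mass at most $c/2$. After normalizing, we get a random pair $(X,Z)$ and a constant $\Lambda$, independent of $m$, such that:

- **(P1)** $q(X,Z)\le K/m$ and $f(X),f(Z)\ge1/\Lambda$ almost surely;
- **(P2)** the laws of $X$ and of $Z$ are at most $\Lambda\nu$ and at most $\Lambda\mu$;
- **(P3)** the law of $(X,Z)$ is at most $\Lambda m\,\nu\otimes\nu$.

Since $\xi$ is not constant, there are $r,p>0$ with $\mathbb P(|\xi-u|>r)\ge p$ for all real $u$. Call coordinate $i$ *far* for a pair $(x,z)$ if $|x_i-z_i|>r$. Set
$$n=\lceil\log m\rceil,\qquad\varepsilon=p/8,\qquad\delta=p/(20\Lambda^3K).$$
No constant below depends on $m$.

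**Step 1: the pair is close.** By (P2) and Markov's inequality, there is a constant $U$ such that, for every $d\ge1$, the point $X$ lies with probability at least $1-\varepsilon$ in
$$T_d=\Big\{x:\sum_{i\le d}x_i^2\le Ud,\quad\sum_{i>d}\lambda_ix_i^2\le Ud^{1-\beta}\Big\}.$$
Partition $T_d$ by a grid of mesh $(i/d)^{\beta/2}$ in each coordinate $i\le d$. Every cell has squared $\rho$-diameter $O(d^{1-\beta})$.

The grid boxes involved lie in the ball of radius $(\sqrt U+1)\sqrt d$ in $\mathbb R^d$, whose volume is $e^{O(d)}$. Each box has volume $(d!/d^d)^{\beta/2}\ge e^{-\beta d/2}$. So there are at most $e^{C_1d}$ cells. Choose $d=\lfloor\log m/(2C_1)\rfloor$, which gives at most $\sqrt m$ cells.

The cells of $\mu$-mass at most $K/m$ have total mass at most $K/\sqrt m$. If $X$ lies in any other cell, (P1) implies that $\rho(X,Z)$ is at most the diameter of that cell. Hence
$$\mathbb P\big(\rho(X,Z)^2\le C_2n^{1-\beta}\big)\ge1-\varepsilon-o(1).\tag{5}$$

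**Step 2: a range where the pair mostly agrees.** Let $n_1=\lfloor an\rfloor$ and $J=\{n_1+1,\dots,2n_1\}$. On the event in (5), the number of far coordinates in $J$ is at most
$$\frac{C_2n^{1-\beta}}{r^2\min_{i\in J}\lambda_i}\le C_3a^{\beta-1}|J| .$$
Fix $a\in(0,1/2)$ so small that this is at most $\delta|J|/2$.

**Step 3: a range where contraction helps.** Choose $M$ such that the law $P_M$ of $\xi$ given $|\xi|\le M$ has at least three support points. Let $\zeta(g)$ be the residual of $g^2$ after projection onto the affine functions in $L^2(P_M)$. It is bounded and nonzero. The probability measure $(1-\zeta/\|\zeta\|_\infty)P_M$ has the same mean as $P_M$ and a smaller second moment.

To *contract* a number $g$, replace it by an independent draw from this measure if $|g|\le M$, and leave it unchanged otherwise. Call the result $g^*$. Then $g-g^*$ and $g^2-(g^*)^2$ are bounded, and
$$\mathbb E(\xi-\xi^*)=0,\qquad\mathbb E\big(\xi^2-(\xi^*)^2\big)>0 .$$
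The law of $\xi^*$ has a density $v\le2$ with respect to the law of $\xi$.

Let $n_2=a'n$, where $a'$ is a positive integer to be chosen, and let $I=\{n_2+1,\dots,2n_2\}$. This set is disjoint from $J$. Put $u_i=X_i-s_i^Z$ and $g_i=g_i^Z$. Contracting $g_i$ at a uniformly random $i\in I$ lowers $\rho(X,Z)^2$ by $n_2^{-\beta}W$, where
$$W=n_2^\beta\lambda_i\big[g_i^2-(g_i^*)^2-2u_i(g_i-g_i^*)\big].$$
The factors $n_2^\beta\lambda_i$ lie between two positive constants independent of $a'$. By (P2), there is $U'$, also independent of $a'$, such that
$$\frac1{n_2}\sum_{i\in I}u_i^2\le U'\tag{6}$$
with probability at least $1-\varepsilon$.

Let $\overline W$ be the mean of $W$ over the index and the contraction, viewed as a function of the pair. Under $\nu\otimes\nu$, the $g_i$ are i.i.d. and independent of $(u_i)$. Given $(u_i)$, the variable $\overline W$ is then an average of $n_2$ independent terms. The $i$-th term is $O(1+|u_i|)$ and has mean at least $2\Delta$, for a constant $\Delta>0$ independent of $a'$. Hoeffding's inequality gives
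$$(\nu\otimes\nu)\big(\text{(6) holds and }\overline W<\Delta\big)\le\exp\big(-c'n_2/(1+U')\big).$$
Fix $a'$ so that the right side is at most $m^{-2}$. By (P3), with probability at least $1-\varepsilon-o(1)$ our pair satisfies
$$\mathbb E[W\mid X,Z]\ge\Delta,\qquad\mathbb E[W^2\mid X,Z]\le C_4.\tag{7}$$

**Step 4: the modified point.** Form $Z'$ from $Z$ in two stages. First replace the noise coordinate at a uniform index $i_0\in J$ by a fresh copy $\xi'$ of $\xi$. Then contract the noise at $L$ independent uniform indices of $I$.

The first stage raises the squared distance by at most $\lambda_{i_0}(u_{i_0}-\xi')^2$. By (P2), this has mean $O(n^{-\beta})$.

For fixed $L$, the $L$ indices are distinct with probability $1-o(1)$. On the event (7), Chebyshev's inequality shows that the second stage lowers the squared distance by at least $L\Delta n_2^{-\beta}/2$, except with probability $4C_4/(L\Delta^2)+o(1)$. So we may fix $L$ large enough that
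$$\mathbb P\big(\rho(X,Z')<\rho(X,Z)\big)\ge1-2\varepsilon-o(1).\tag{8}$$
On this event, $q(X,Z')\le K/m$.

Let $\nu'$ be the law obtained by applying the same modification to a point drawn from $\nu$. The first stage preserves $\nu$. One contraction turns $\nu$ into the measure with density $n_2^{-1}\sum_{i\in I}v(g_i)$, which is within $2/\sqrt{n_2}$ of $1$ in $L^1(\nu)$. Markov kernels do not increase total variation, so $w=d\nu'/d\nu$ satisfies
$$\|w-1\|_{L^1(\nu)}\le2L/\sqrt{n_2}\to0 .$$
By (P2), the law of $Z'$ is at most $\Lambda\nu'$. Hence $\mathbb P(w(Z')>2)\to0$.

Let $f_m$ be the conditional expectation of $f$ under $\nu$, given the whole signal and the first $n_1$ noise coordinates. By martingale convergence, $f_m-f\to0$ in $\nu$-probability, and therefore in $\nu'$-probability. Also $f_m(Z')=f_m(Z)$. It follows that $f(Z')-f(Z)\to0$ in probability, so $\mathbb P(f(Z')\ge1/(2\Lambda))\to1$.

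**Step 5: counting in two ways.** Let $\mathcal G$ be the set of pairs $(x,z)$ that have at most $\delta|J|$ far coordinates in $J$ and satisfy
$$q(x,z)\le K/m,\qquad f(x),f(z)\ge\frac1{2\Lambda},\qquad w(z)\le2 .$$
Let $\mathcal A$ be the event that $(X,Z')\in\mathcal G$ and $i_0$ is far for $(X,Z')$. The index $i_0$ is far with probability at least $p$, and the modification adds at most one far coordinate in $J$. Steps 2 and 4 therefore give, for large $m$,
$$\mathbb P(\mathcal A)\ge p-3\varepsilon-o(1)\ge p/2 .$$

Now run the modification on a pair drawn from $\nu\otimes\nu$. The modified pair has law $\nu\otimes\nu'$ whatever the value of $i_0$, so it is independent of $i_0$. In this experiment, $\mathcal A$ has probability at most
$$\delta\,(\nu\otimes\nu')(\mathcal G)\le2\delta\,(2\Lambda)^2(\mu\otimes\mu)(q\le K/m)=8\delta\Lambda^2K/m .$$
By (P3), $\mathbb P(\mathcal A)\le8\delta\Lambda^3K=2p/5$. This is a contradiction. ∎

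## Proof of Theorem 4

We compare a nearest neighbor with the output of a Gaussian channel. This exponential change of measure is standard in rate-distortion theory (Dembo and Kontoyiannis, 2002). The following lemma makes the comparison precise enough for an exact criterion.

**Lemma 2** *Let $\gamma$ be Gaussian, let $\phi$ be concave, and suppose that $Q=e^\phi\gamma$ is a probability measure. Let $E$ be an independent standard exponential variable. Under $Q$, the variable $\phi-E$ has density $y\mapsto e^y\gamma(\phi\ge y)$. This density is log-concave and is at most $(1+\mathrm{Var}_Q\,\phi)^{-1/2}$.*

*Proof.* The density at $y$ is $\mathbb E_Q[e^{y-\phi}\mathbf 1_{\phi\ge y}]=e^y\gamma(\phi\ge y)$. It is log-concave because Gaussian measures are log-concave (Borell, 1974). A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). ∎

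**The channel.** In centered, standardized coordinates, $\mu$ becomes $\gamma=N(0,1)^{\otimes\mathbb N}$ and $\rho(x,z)^2=\sum\lambda_i(x_i-z_i)^2$. For $t>0$, put
$$a_i=\frac{\lambda_i}{\lambda_i+t},\qquad b_i=a_i(1-a_i),\qquad\sigma^2=\sum a_i^2 .$$
Then $\sum a_i<\infty$, $V=\sum b_i^2$, and $\sigma\to\infty$ as $t\to0$.

Let $\Pi$ be the law of $(X,Z)$, where $Z_i=a_iX_i+\sqrt{1-a_i}\,G_i$ and $X,G$ are independent with law $\gamma$. Its density with respect to $\gamma\otimes\gamma$ is $e^\iota$, where
$$\iota(x,z)=\frac12\sum_i\Big(\log\frac1{1-a_i}+a_ix_i^2\Big)-\frac{\rho(x,z)^2}{2t}.$$
For fixed $x$, this function decreases with the distance and is concave in $z$. For fixed $z$, it is concave in $x$, because the coefficient of $x_i^2$ is $-a_i^2/(2(1-a_i))$. Substitution gives
$$\iota(X,Z)=\bar\iota(t)+\frac12\sum_i a_i^2(X_i^2-1)+\sum_i a_i\Big(\sqrt{1-a_i}\,X_iG_i-\frac{G_i^2-1}2\Big),\tag{9}$$
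where $\bar\iota(t)=\frac12\sum_i\big(-\log(1-a_i)-b_i\big)$. We have $-t\,\bar\iota'(t)=\frac12\sum(a_i^2+2a_ib_i)\ge\sigma^2/2$. Thus $\bar\iota$ decreases continuously from $\infty$ to $0$.

The coordinates $Z_i$ are independent with laws $N(0,1-b_i)$. The density of $Z$ is $\ell(z)=\int e^{\iota(x,z)}\gamma(dx)$. Gaussian integration and $b_i\le1/4$ give
$$\int\sqrt\ell\,d\gamma=\prod_i\Big(1-\frac{b_i^2}{(2-b_i)^2}\Big)^{1/4}\le e^{-V/16},\qquad\int\ell^2d\gamma=\prod_i(1-b_i^2)^{-1/2}\le e^V.\tag{10}$$

**Lemma 3** *Define $t=t_m$ by $\bar\iota(t_m)=\log m$. For all $K\ge1$ and $\varepsilon>0$, there are a constant $C$ and sets $F_m$ with $\gamma(F_m)\ge1-\varepsilon$ such that, for large $m$ and almost every $z$,*
$$\tilde D(z):=m\,\gamma\{x\in F_m:q(x,z)\le K/m\}\le C\sqrt{1+V}\,\ell(z).$$

*Proof.* Let $F_m$ be the set of $x$ with
$$\Big|\sum a_i^2(x_i^2-1)\Big|\le L\sigma,\qquad\sum a_i^2(1+|x_i|^3)\le L\sigma^2 .$$
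By the inequalities of Chebyshev and Markov, $\gamma(F_m)\ge1-\varepsilon$ for some $L=L(\varepsilon)$.

Condition on $X=x\in F_m$. The last sum in (9) has independent centered terms. Its variance lies between $\sigma^2/2$ and $2L\sigma^2$, and its third absolute moments sum to $O(L\sigma^2)$. By the Berry–Esseen theorem, its distribution function is within $O(L/\sigma)$ of the normal one with the same variance.

Since $E/\sigma\to0$ in probability, the variable $\iota(x,Z)-E-\log m$ falls in each of $[-2\sigma,-\sigma]$ and $[\sigma,2\sigma]$ with probability at least some $c=c(L)>0$. Its density is log-concave by Lemma 2, so it is at least $c/\sigma$ on $[-\sigma,\sigma]$.

Put $y=\log m-\log(2K\sigma/c)$. For large $m$ we have $|y-\log m|\le\sigma$, and Lemma 2 yields
$$\gamma\{z:\iota(x,z)\ge y\}\ge e^{-y}c/\sigma=2K/m .$$
This set is a ball centered at $x$. Hence, for $x\in F_m$, the inequality $q(x,z)\le K/m$ implies $\iota(x,z)\ge y$.

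Now condition on $Z=z$. The $X_i$ are independent Gaussians with variances $(1-a_i)/(1-b_i)$. A quadratic with leading coefficient $A$, evaluated at a Gaussian of variance $s^2$, has variance at least $2A^2s^4$. Therefore $\mathrm{Var}\,\iota(X,z)\ge\frac12\sum a_i^4$. Applying Lemma 2 to $\phi=\iota(\cdot,z)-\log\ell(z)$ gives
$$\tilde D(z)\le m\,\gamma\{x:\iota(x,z)\ge y\}\le\frac{2K\sigma}{c}\cdot\frac{\ell(z)}{\sqrt{1+\frac12\sum a_i^4}} .$$
Finally, $a_i=a_i^2+b_i$, so $\sigma^2\le2\sum a_i^4+2V\le4(1+V)(1+\frac12\sum a_i^4)$. ∎

**Proof of (i).** Uniformity of $q$ gives $\int(D_{m,K}-\tilde D)\,d\gamma\le K\varepsilon$. Using $\min(1,u)\le\sqrt u$, Lemma 3 and (10), we get
$$\kappa_m(K)\le K\varepsilon+\sqrt C\,(1+V)^{1/4}e^{-V/16},\qquad V=V(t_m).$$
Since $\varepsilon$ is arbitrary, $V(t)\to\infty$ implies that $\mu$ is hub-dominated.

Conversely, suppose that $V$ is bounded along some sequence $t\to0$. The bound $-t\,\bar\iota'\ge\sigma^2/2$ gives $t_{m+1}/t_m\to1$. Also $|tV'(t)|\le2V(t)$. So $V(t_m)$ is bounded along a subsequence.

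Take $K=1$ and $\varepsilon=1/2$. Then $\frac12\le\int\tilde D\,d\gamma\le1$, and $\int\tilde D^2d\gamma$ is bounded along the subsequence by Lemma 3 and (10). The Cauchy–Schwarz inequality gives
$$\frac14\le\int\min(1,\tilde D)\,d\gamma\int\max(\tilde D,\tilde D^2)\,d\gamma\le\kappa_m(1)\Big(1+\int\tilde D^2d\gamma\Big).$$
Thus $\kappa_m(1)$ does not tend to zero.

**Proof of (ii).** Here $\bar\iota(t)$, $\sigma^2$ and $V(t)$ are all of order $t^{-1/\beta}$. Let $n=\log m$ and $0<\delta<1/4$, and now choose $t$ with $\bar\iota(t)=(1-2\delta)n$. Then $\sigma^2=O(n)$ and $V\ge c_0n$, with constants independent of $\delta$.

By (9), $\iota-\bar\iota$ is a sum of independent centered variables with subexponential norms $O(a_i)$. Bernstein's inequality gives
$$\Pi(|\iota-\bar\iota|>\delta n)\le2m^{-c_1\delta^2},$$
for a constant $c_1\in(0,1]$. So, outside a set of $x$ of measure at most $4m^{-c_1\delta^2}$, the event $|\iota-\bar\iota|\le\delta n$ has conditional probability at least $1/2$. For these $x$,
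$$\gamma\{z:\iota(x,z)\ge(1-3\delta)n\}\ge\tfrac12m^{\delta-1}.$$

Take $K=m^{c_1\delta^2/2}$. For large $m$ and these $x$, the inequality $q(x,z)\le K/m$ implies $\iota(x,z)\ge(1-3\delta)n$. By Markov's inequality,
$$m\,\gamma\{x:\iota(x,z)\ge(1-3\delta)n\}\le m^{3\delta}\ell(z).$$
As in part (i), we conclude that
$$\kappa_m(K)\le4Km^{-c_1\delta^2}+m^{3\delta/2-c_0/16}.$$
Fix $\delta<c_0/48$ and apply (3). ∎

# References

- Borell C (1974) Convex measures on locally convex spaces. Arkiv för Matematik 12
- Cérou F, Guyader A (2006) Nearest neighbor classification in infinite dimension. ESAIM: Probability and Statistics 10
- Collins M, Schapire RE, Singer Y (2002) Logistic regression, AdaBoost and Bregman distances. Machine Learning 48
- Cover TM, Hart PE (1967) Nearest neighbor pattern classification. IEEE Trans Information Theory 13
- D'Ambrosio R, Nock R, Bel Haj Ali W, Nielsen F, Barlaud M (2012) Boosting nearest neighbors for the efficient estimation of posteriors. ECML-PKDD
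- Dembo A, Kontoyiannis I (2002) Source coding, large deviations, and approximate pattern matching. IEEE Trans Information Theory 48
- Devroye L, Györfi L, Lugosi G (1996) A Probabilistic Theory of Pattern Recognition. Springer
- Györfi L, Weiss R (2021) Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. JMLR 22
- Györfi L, Pestov VG, Walk H, Weiss R (2026) On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896
- Hanneke S, Kontorovich A, Sabato S, Weiss R (2021) Universal Bayes consistency in metric spaces. Annals of Statistics 49
- Hörmann S, Strenger D (2024) Azadkia-Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732
- Littlestone N, Warmuth M (1986) Relating data compression and learnability. Technical report, UC Santa Cruz
- Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30
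- Newman CM, Rinott Y, Tversky A (1983) Nearest neighbors and Voronoi regions in certain point processes. Advances in Applied Probability 15
- Nock R, Bel Haj Ali W, D'Ambrosio R, Nielsen F, Barlaud M (2015) Gentle nearest neighbors boosting over proper scoring rules. IEEE Trans PAMI 37
- Pestov VG (2025) Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058
- Piro P, Nock R, Nielsen F, Barlaud M (2010) Boosting $k$-NN for categorization of natural scenes. arXiv preprint
- Radovanović M, Nanopoulos A, Ivanović M (2010) Hubs in space: popular nearest neighbors in high-dimensional data. JMLR 11
- Stone CJ (1977) Consistent nonparametric regression. Annals of Statistics 5
- Tomašev N, Radovanović M, Mladenić D, Ivanović M (2014) Hubness-based fuzzy measures for high-dimensional $k$-nearest neighbor classification. Int J Machine Learning and Cybernetics 5
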